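# One Example Provably Suffices: Pruning via Greedy Selection on Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy forward selection prunes a large network to $n$ neurons with loss $O(1/n^2)$, provided that every step is scored on the whole dataset. In practice every step is scored on a fresh mini-batch. We ask what this does to the rate, and find that the answer is not monotone in the batch size. On interpolating networks with binary activations, greedy selection with **one** example per step keeps the $O(1/n^2)$ rate. With two examples, or any larger fixed number, it can stall at a constant loss. A parameter-free variant extends the one-example result to all bounded activations. Its mean absolute error, multiplied by $n$, has long-run average exactly equal to the dimension of the convex hull of the neurons, however badly conditioned that hull is. It also beats the Monte Carlo rate for threshold, ReLU and tanh networks under every data distribution, with bounded inputs and weights in the last two cases. Finally, we determine up to logarithms the best worst-case loss of a rule that compares two random neurons on a batch of any size.

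## 1 Introduction

Network pruning looks for a small and accurate subnetwork of a large trained network. Ye et al. (2020a) build one by repeatedly adding the neuron that lowers the loss most. They prove a loss of $O(1/(\gamma n)^2)$ when the convex hull of the neurons contains a ball of radius $\gamma\le1$ around the labels (their Assumption 2). Random sampling of neurons gives only $O(1/n)$.

Their theorem evaluates the loss on all the data, whereas their Algorithm 1 draws a new mini-batch for each neuron. The same gap appears in Ye et al. (2020b). It matters because the fast rate comes from cancelling errors of size $1/n$ at all data points together, and a mini-batch hides most of these points.

**The Mini-Batch Problems:** *Does the fast rate survive when each neuron is chosen from a few examples? How many examples are needed? What is the best rate that a given batch size allows?*

**One Example Is Enough.** With binary neurons, one example and random tie-breaking, the greedy step tilts the uniform distribution on neurons linearly. The covariance of the neurons then governs both the noise that a step adds and the correction that it makes, so its conditioning cancels. We obtain an exact asymptotic rate and finite-$n$ bounds free of $\gamma$. Full-batch greedy selection has no such bound, even for real-valued neurons on two data points.

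**One Example vs. Two.** A second example destroys this linearity. For every batch size $b\ge2$ we give a network on which one example yields loss $O(1/n^2)$, the full dataset yields $O(1/n^2)$, and $b$ examples yield $\Omega(1)$.

**The Price of a Mini-Batch.** A larger batch does help a rule that responds linearly to it. For two random candidates and $b$ out of $m$ data points, the optimal worst-case loss is $\min\{1/n,\ m^2/(bn^2)\}$ up to logarithms.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\operatorname{sign}(0)=0$. For the input distribution $P$, the inner product and norm of $L^2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the norm of $L^1(P)$ is $\|\cdot\|_1$. A subscript $B$ replaces $P$ by the average over a batch $B$. Positive constants $c,C$ may change from line to line.

## 2 Problem and Method

Let $\phi_1,\dots,\phi_N$ be the neurons of a two-layer network, output weights included. A multiset $S$ of indices defines the subnetwork $f_S=|S|^{-1}\sum_{i\in S}\phi_i$, with loss $\mathcal L[f_S]=\frac12\|f_S-y\|^2$. The distribution $P$ is arbitrary, so it may be a finite dataset or a population. We assume the following throughout.

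**Assumption 1 (Boundedness and Interpolation).** We have $|\phi_i|\le1$ for all $i$, and $y=f_{[N]}$.

If the large network does not fit the labels, one can use its predictions as $y$, as Ye et al. (2020b) do. We call the network *binary* if every $\phi_i$ takes values in $\{\pm1\}$. Examples are threshold networks and ensembles of classifiers.

Starting from $S_0=\emptyset$, we add neurons $i_1,i_2,\dots$. Put
$$v_i=\phi_i-y,\qquad w_k=\sum_{j\le k}v_{i_j}=k(f_{S_k}-y),\qquad \Sigma g=\frac1N\sum_{i=1}^N\langle g,v_i\rangle v_i .$$
The operator $\Sigma$ has trace at most $1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $r$ its rank. Thus $r$ is the dimension of the convex hull of the neurons, and $r\le m$ on $m$ data points. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the first $k$ steps.

**Greedy Selection.** Draw a batch $B$ of $b$ independent inputs from $P$, and take
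$$i_{k+1}\in\arg\min_{i\in[N]}\|w_k+v_i\|_B^2. \tag{1}$$
This is the selection step of Algorithm 1 of Ye et al. (2020a). They leave ties unspecified. We break them uniformly at random, which is essential when $b=1$.

**Tilted Rules.** A tilted rule chooses a bounded function $t_k$ from the past, draws one input $x\sim P$, and adds neuron $i$ with probability $(1+t_k(x)v_i(x))/N$. It satisfies
$$\mathbb P_k(i_{k+1}=i)=\frac{1+\langle t_k,v_i\rangle}{N},\qquad \mathbb E_k\,v_{i_{k+1}}=\Sigma t_k. \tag{2}$$

On a binary network, every one-example rule that treats neurons with equal output at $x$ alike is tilted. In particular, (1) with $b=1$ picks a uniform neuron whose output at $x$ is $s_k(x)$, where $s_k=\operatorname{sign}(y-w_k)$. If $s_k(x)=0$, all neurons tie. The selection probability is $(1+s_k\phi_i)/(N(1+s_ky))$, evaluated at $x$, so
$$t_k=\frac{s_k}{1+s_ky}. \tag{3}$$
Where $|y|=1$ all neurons agree, and we set $t_k=0$.

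For real-valued neurons we use the **sign rule**
$$t_k=-\tfrac12\operatorname{sign}(w_k). \tag{4}$$
It is valid because $|v_i|\le2$. It has no parameters and stores nothing besides the subnetwork.

## 3 Theoretical Analysis

We establish three facts. All proofs are in Appendix A.

*i) One example per step gives the fast rate (Sections 3.1 and 3.2).*

*ii) For every $b\ge2$, greedy selection has a worst-case loss floor of order $\min\{1,\log N/b\}$ (Section 3.3).*

*iii) A linear rule removes this floor and gains a factor $b$ in the loss (Section 3.4).*

### 3.1 An Exact Rate With One Example

Define the average rescaled error
$$\bar e_n=\frac1n\sum_{k=1}^nk\,\|f_{S_k}-y\|_1 .$$

**Theorem 1 (Exact Rate).**

(a) For the sign rule on any network, $\bar e_n\to r$ almost surely. For greedy selection with $b=1$ on any binary network, $\limsup\bar e_n\le r+2$ almost surely, and $\bar e_n\to r/2$ if $y=0$.

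(b) In both cases $\mathbb E\mathcal L[f_{S_n}]=O(1/n^2)$. Moreover, $\mathbb E(f_{S_n}(x)-f_{[N]}(x))^2=O(1/n)$ at every input $x$, including inputs outside the data. These two constants depend on the network and on $P$.

(c) Every tilted rule with $|t_k|\le\tau$ has $\liminf\bar e_n\ge r/(2\tau)$ almost surely.

Under the sign rule, each dimension of the convex hull therefore costs exactly $1/n$ on average, however thin the hull is in that direction. By (c), no rule with tilts of the same size has a better constant, even if it knows all of $w_k$. By (b), the subnetwork also inherits the test predictions of the large network.

### 3.2 Uniform Rates for Every Data Distribution

The next result holds at every $n$ and does not involve $N$. Let $\varepsilon_J=\sum_{j>J}\lambda_j$.

**Theorem 2 (Uniform Rate).** Run the sign rule on any network, or greedy selection with $b=1$ on a binary network with $|y|\le1-\kappa$, where $\kappa>0$. For all $n\ge2$ and $J\ge1$,
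$$\mathbb E\|f_{S_n}-y\|_1\le C\left(\frac{J\log n}{n}+\sqrt{\frac{\varepsilon_J\log n}{n}}\right).$$
Here $C$ is absolute for the sign rule and depends only on $\kappa$ for greedy selection.

If $\varepsilon_J\le KJ^{-\alpha}$ for all $J\geq1$, where $\alpha>0$ and $K\ge1$, then
$$\mathbb E\|f_{S_n}-y\|_1\le C'n^{-(1+\alpha)/(2+\alpha)},$$
with $C'$ depending also on $K$ and $\alpha$. Over the networks with this spectral decay, no tilted rule with uniformly bounded tilts has a better exponent.

**One Example vs. the Full Dataset.** Taking $J=m$ gives error $O(m\log n/n)$ for the sign rule on every network with $m$ data points.

In contrast, take $m=2$ and four neurons with output vectors $(\pm\frac12,\delta)$ and $(\pm1,-\delta)$, where $\delta=1/(5\sqrt n)$. Then $y=0$. Let $h$ be the second coordinate of $w_k$. Full-batch selection uses the first two neurons in cancelling pairs as long as $4h\delta<1/4$. This holds for $n$ steps, since $h\le n\delta$. Its error at size $n$ is thus at least $1/(10\sqrt n)$.

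**Corollary 3 (Population Error).** The following bounds on $\mathbb E\|f_{S_n}-y\|_1$ hold for every $P$ and $N$, with constants depending only on $d$ and $\kappa$. In the last two rows $x\in\mathbb R^d$, $d\ge2$, and $|x|,|a_i|,|c_i|\le1$.

| Neurons | Rule | Error |
|---|---|---|
| Binary, from a class of VC dimension $d$ | either rule of Theorem 2 | $O\big(n^{-\frac12-\frac1{4d+2}}\big)$ |
| $c_i\max(a_i^\top x,0)$ | sign rule | $O\big(n^{-\frac12-\frac3{4d+6}}\big)$ |
| $c_i\tanh(a_i^\top x)$ | sign rule | $O\big(n^{-1}\log^{d+1}n\big)$ |

All three improve on the $n^{-1/2}$ error of random sampling while using only $n$ inputs in total.

### 3.3 Greedy Selection With Two or More Examples

**Theorem 4 (Loss Floor).** There are absolute constants $c,C$ such that the following hold for greedy selection with any batch size $b\ge2$ and any tie-breaking.

(a) Every network satisfies $\mathbb E\mathcal L[f_{S_n}]\le C(1/n+\log N/b)$.

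(b) For every integer $1\le\ell\le b$, there are a finite dataset and a threshold network with $N\le C^\ell$ such that
$$\mathbb E\mathcal L[f_{S_n}]\ge c\,\ell/b\qquad\text{for all }n.$$
For $\ell=b$, we also have $|y|\le1/2$, and $y$ is interior to the convex hull of the neurons.

The instance with $\ell=b$ satisfies the hypotheses of Theorems 1 and 2 and the interior condition of Ye et al. (2020a). This proves the non-monotonicity described in the introduction. The floor also grows with $N$, because a wider network offers more neurons that fit the batch and little else.

### 3.4 Making Use of a Larger Batch

Let $P$ be uniform on $m$ points and let $1\le b\le m$. A *two-candidate rule* draws independent uniform neurons $i,i'$, sees only their outputs on a fresh batch, and keeps one of them. It may know $w_k$ and the entire past.

The **linear rule** keeps $i$ with probability
$$\tfrac12\big(1-\big[\eta\langle w_k,v_i-v_{i'}\rangle_B\big]\big),$$
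where $[\cdot]$ clips to $[-1,1]$.

**Theorem 5 (Price of a Mini-Batch).** Set $1/\eta=C_0(m/b)\log^2(2mn)$ for a sufficiently large absolute constant $C_0$. On every network, the linear rule satisfies
$$\mathbb E\mathcal L[f_{S_n}]\le C\,\frac{rm\log^2(2mn)}{b\,n^2}.$$
For $m\ge8$, there is a binary network on which every two-candidate rule has
$$\mathbb E\mathcal L[f_{S_n}]\ge\min\Big\{\frac1{4n},\ \frac{m^2}{64\,b\,n^2}\Big\}.$$

Since $r\le m$ and uniform sampling has expected loss at most $1/(2n)$, the lower bound is tight up to logarithms.

### 3.5 Further Discussion

Theorem 2 concerns absolute error, and its squared-loss analogue is false for general $P$. Take the two neurons $\pm\mathbf 1_E$ with $P(E)=c/\sqrt n$. Under a bounded tilt, the value of $w_k$ on $E$ is a $\pm1$ walk with total drift $O(c\sqrt n)$. For small $c$ the expected loss is therefore $\Omega(n^{-3/2})$, although $r=1$.

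We do not know whether the logarithms in Theorems 2 and 5 can be removed. Our analysis covers the pruning of one layer and does not address fine-tuning.

## 4 Related Works

**Greedy Pruning.** The fast rate of Ye et al. (2020a) adapts the herding argument of Chen et al. (2010). When the target is the large network, Ye et al. (2020b) obtain $O(1/n^2)$ without over-parameterization, and an exponential rate with unequal weights. Their constants depend on the geometry of the network. All these results use exact losses.

**Stochastic Frank–Wolfe.** The standard guarantees use growing batches (Hazan and Luo, 2016), also under interpolation (Xiao et al., 2022), and Theorem 4(a) is of this type. Fixed batches are known to fail in general, which has motivated methods that store gradient estimates (Mokhtari et al., 2020; Négiar et al., 2020). Their rates for convex losses are $O(1/n)$ or slower. To our knowledge, Theorems 1 and 2 are the first to beat the Monte Carlo rate by selection from a single fresh example with no such memory.

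**Thinning and Vector Balancing.** The closest precursor of the sign rule is the Haar strategy of Dwivedi et al. (2019), which tilts a density by the signs of the current errors. It relies on orthogonal test functions, so that each error regulates itself. Bansal and Spencer (2020) analyze a majority rule for vectors with independent coordinates. Our coordinates may be arbitrarily correlated, and only one is read per step.

The linear rule is a mini-batch version of the self-balancing walk of Alweiss et al. (2021). With full access to the vectors or their kernel, smaller errors than ours are available (Harvey and Samadi, 2014; Carrell et al., 2025). For exact greedy rules, see Chelidze et al. (2010) and Lu et al. (2022) for two-dimensional failures, and Czerwiński et al. (2026) for bounds on finite sets of vectors.

**Proof Techniques.** Bounding an average absolute error by a quadratic potential goes back at least to Gersho (1984). We pass from averages to the last iterate by the suffix argument of Shamir and Zhang (2013). The approximation of ReLU neurons in Corollary 3 follows an idea of Matoušek (1996).

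## 5 Conclusion

Scoring neurons on mini-batches can preserve or destroy the fast rate of greedy pruning. The rate is preserved when the selection probabilities depend linearly on the neurons. Greedy selection has this property for binary neurons and one example, and a simple randomization provides it for all bounded neurons. The resulting guarantees need no interior condition and apply to arbitrary data distributions.

## A Proofs

We assume $r\ge1$, since otherwise every subnetwork has zero loss.

### A.1 Proof of Theorem 1

Constants in this proof may depend on the network and on $P$. Every $w_k$ lies in the finite-dimensional range of $\Sigma$, where all norms are equivalent.

**Step 1: Sums over the selected neurons.** Any $u\in\mathbb R^N$ with mean $\bar u$ can be written as $u_i=\bar u+\langle h,v_i\rangle+u_i^\perp$. Here $u^\perp$ is orthogonal to the constants and to every vector $(\langle g,v_i\rangle)_{i}$. By (2), $\mathbb E_ku^\perp_{i_{k+1}}=0$. So for every tilted rule,
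$$\sum_{j\le n}u_{i_j}=n\bar u+\langle h,w_n\rangle+(\text{a martingale with bounded increments}). \tag{5}$$

**Step 2: The main identity.** Let $\Sigma^+$ be the pseudo-inverse, and put $U_k=\langle w_k,\Sigma^+w_k\rangle$ and $q_i=\langle v_i,\Sigma^+v_i\rangle$. Then
$$U_{k+1}-U_k=2\langle\Sigma^+w_k,v_{i_{k+1}}\rangle+q_{i_{k+1}}.$$
By (2), the first term has conditional mean $2\langle w_k,t_k\rangle$. The mean of the $q_i$ is $\operatorname{tr}(\Sigma^+\Sigma)=r$. Summing and applying (5) to $q$ gives
$$U_n=2\sum_{k<n}\langle w_k,t_k\rangle+nr+\langle h,w_n\rangle+M_n, \tag{6}$$
where $M$ is a martingale with $|M_{k+1}-M_k|\le C(1+\|w_k\|)$. Let $\langle M\rangle_n$ be its predictable quadratic variation. The martingale strong law gives $|M_n|=O(1+\langle M\rangle_n^{0.6})$ almost surely.

**Step 3: Parts (a) and (b).** For the sign rule, $2\langle w_k,t_k\rangle=-\|w_k\|_1$. For (3), at every point with $|y|<1$,
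$$w_kt_k=\frac{-|w_k-y|+s_ky}{1+s_ky}\le-\frac{|w_k-y|}2+\frac12\le1-\frac{|w_k|}2.$$
At the other points $w_k=0$. Hence $2\langle w_k,t_k\rangle\le2-\|w_k\|_1$. If $y=0$, the left side equals $-2\|w_k\|_1$.

For both rules, then, $\mathbb E_kU_{k+1}-U_k\le C-c\sqrt{U_k}$. By concavity, $\sqrt{U_k}$ has drift at most $-c/4$ whenever it exceeds a fixed level. It also starts at zero and has bounded increments. A process with these properties has an exponential moment that is bounded uniformly in time (Hajek, 1982).

Thus $\sup_k\mathbb E\|w_k\|^2<\infty$, which is the first claim of (b). The second follows from (5) with $u_i=\phi_i(x)$.

By Borel–Cantelli, $\|w_k\|=O(\log k)$ almost surely. So $U_n$, $\langle h,w_n\rangle$ and $M_n$ are all $o(n)$, and (6) gives
$$-\frac2n\sum_{k<n}\langle w_k,t_k\rangle\to r.$$
This proves (a).

**Step 4: Part (c).** Fix a sample path on which the strong law above holds and $\liminf\bar e_n<\infty$. Take $n$ along a subsequence attaining the lower limit, so that $\sum_{k\le n}\|w_k\|_1=O(n)$.

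Since $w_0=0$ and the increments are bounded, $\max_{k\le n}\|w_k\|=O(\sqrt n)$. Hence $\langle M\rangle_n=O(n^{3/2})$, and $\max_{k\le n}|M_k|=o(n)$. By averaging, some $n'\in[n-n^{2/3},n]$ has $\|w_{n'}\|=O(n^{1/3})$. Equation (6) at time $n'$ now gives
$$n'r\le2\tau\sum_{k<n'}\|w_k\|_1+o(n)\le2\tau n\bar e_n+o(n).\qquad\square$$

### A.2 Proof of Theorem 2

Define $\Psi(w)=\mathbb E_{x\sim P}\,\psi_x(w(x))$. For the sign rule take $\psi_x(u)=|u|/2$, and for greedy selection take
$$\psi_x(u)=\frac{(u-y(x))_+}{1-y(x)}+\frac{(y(x)-u)_+}{1+y(x)}.$$
In both cases $\Psi$ is convex and nonnegative, and $-t_k$ is a subgradient of $\Psi$ at $w_k$. Also $\Psi(0)\le\frac12$ and $\|w\|_1\le2\Psi(w)+1$. We have $|t_k|\le\tau$, with $\tau=\frac12$ or $\tau=1/\kappa$ respectively. Put $\omega_k=\mathbb E\Psi(w_k)$ and $\omega^*=\max_{k\le n}\omega_k$.

**Step 1: One window.** Fix $0\le j\le p\le n$ and $\mu>0$, and let $T=p-j+1$. Define
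$$R=(\Sigma+\mu I)^{-1},\qquad D_\mu=\operatorname{tr}(R\Sigma),\qquad z_k=w_k-w_j,\qquad Z_k=\mathbb E\langle z_k,Rz_k\rangle .$$
By (2) and $R\Sigma=I-\mu R$, for $k\ge j$,
$$Z_{k+1}-Z_k\le2\,\mathbb E\langle z_k,t_k\rangle-2\mu\,\mathbb E\langle Rz_k,t_k\rangle+(1+2\tau)D_\mu .$$
Convexity gives $\langle z_k,t_k\rangle\le\Psi(w_j)-\Psi(w_k)$. Since $R\preceq I/\mu$, Cauchy–Schwarz gives $\mu|\langle Rz_k,t_k\rangle|\le\tau\sqrt{\mu\langle z_k,Rz_k\rangle}$. Therefore
$$Z_{k+1}-Z_k\le2(\omega_j-\omega_k)+2\tau\sqrt{\mu Z_k}+(1+2\tau)D_\mu . \tag{7}$$

Let $Z^*=\max_{j\le k\le p+1}Z_k$. As $Z_j=0$, (7) implies $Z^*\le CT(\omega^*+D_\mu+\sqrt{\mu Z^*})$, so
$$Z^*\le CT(\omega^*+D_\mu+\mu T).$$
Insert this in (7), sum over $j\le k\le p$, and use $Z_{p+1}\ge0$. For any choice $\mu=\mu_T$ we obtain
$$\frac1T\sum_{k=j}^p\omega_k\le\omega_j+\delta_T,\qquad \delta_T=C\big(D_{\mu_T}+\mu_TT+\sqrt{\mu_TT\omega^*}\big). \tag{8}$$

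**Step 2: The last iterate.** Fix $p\le n$, and let $A_T$ be the mean of $\omega_{p-T+1},\dots,\omega_p$. By (8), for $2\le T\le p+1$,
$$TA_T=(T-1)A_{T-1}+\omega_{p-T+1}\ge(T-1)A_{T-1}+A_T-\delta_T .$$
Thus $A_{T-1}\le A_T+\delta_T/(T-1)$. Since $A_1=\omega_p$ and $A_{p+1}\le\frac12+\delta_{p+1}$,
$$\omega_p\le\tfrac12+\delta_{p+1}+2\sum_{T=2}^{n+1}\delta_T/T . \tag{9}$$

**Step 3: The choice of $\mu_T$.** For every $J$ we have $D_\mu\le J+\varepsilon_J/\mu$. If $\mu_T=\mu$ is constant, (9) gives
$$\omega^*\le C\big(W+\sqrt{W\omega^*}\big),\qquad W=(J+\varepsilon_J/\mu)\log n+\mu n .$$
Hence $\omega^*\le CW$ and $\mathbb E\|w_n\|_1\le CW$. Taking the infimum over $\mu$ proves the first bound.

For the second bound, put $\beta=1/(2+\alpha)$ and $\mu_T=T^{\beta-1}$. Taking $J=\lceil T^\beta\rceil$ shows that $D_{\mu_T}\le CT^\beta$. Then (9) gives the same inequality with $W=n^\beta$, and the bound follows.

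**Step 4: Optimality of the exponent.** Take $m$ equally likely points, and all output vectors in $\{\pm\sigma\}^m$ as neurons, where $\sigma^2=m^{-\alpha}$. Then $\Sigma=(\sigma^2/m)I$ and $\varepsilon_J\le J^{-\alpha}$.

Suppose $|t_k|\le\tau$ and $m\ge2\tau$. By (2), each coordinate of $w_k$ has drift at most $\tau\sigma^2/m$ in absolute value. Its martingale part has increments bounded by $2\sigma$, with conditional variance at least $\sigma^2/2$. At time $n$ this martingale has second moment at least $n\sigma^2/2$ and fourth moment at most $Cn^2\sigma^4$. Hölder's inequality gives
$$\mathbb E\|w_n\|_1\ge c\sigma\sqrt n-\tau n\sigma^2/m .$$
With $m=\lceil C_1n^\beta\rceil$ and $C_1$ large, the right side is at least $c'n^\beta$. $\square$

### A.3 Proof of Corollary 3

For any subspace $V$ of dimension at most $J$ that contains $y$, we have $\varepsilon_J\le\max_i\operatorname{dist}(\phi_i,V)^2$. We use Haussler's (1995) bound. Under any probability measure, a class of sets of VC dimension $d$ has a $\delta$-net of size at most $e(d+1)(2e/\delta)^d$, where distance is the measure of the symmetric difference.

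*Binary neurons.* Let $V$ be spanned by $y$ and a $\delta$-net under $P$. The squared distance is at most $4\delta$, so Theorem 2 applies with $\alpha=1/d$.

*ReLU neurons.* By homogeneity, assume $|a_i|=1$. Take a $\delta$-net of the halfspaces $\{a^\top x>0\}$ under the equal mixture of $P$ and the uniform measure on the sphere. Each $a_i$ has a unit vector $a$ in the net with $|a_i-a|\le2\pi\delta$, whose halfspace differs from its own on a set of $P$-measure at most $2\delta$.

Off that set, $\phi_i(x)=c_i\,a_i^\top x\,\mathbf 1\{a^\top x>0\}$. On it, the two sides differ by at most $|a_i^\top x|\le|a_i-a|$. So $y$ and the functions $x_l\mathbf 1\{a^\top x>0\}$ span a space of dimension $O(\delta^{-d})$, at squared distance $O(\delta^3)$ from every neuron. Hence $\alpha=3/d$.

*Tanh neurons.* Since $\tanh$ is analytic near $[-1,1]$, polynomials of degree $C\log n$ approximate every neuron uniformly to within $1/n$. Apply the first bound of Theorem 2 with $J=O(\log^dn)$. $\square$

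### A.4 Proof of Theorem 4

**Part (a).** The average over $i$ of $2\langle w_k,v_i\rangle_B+\|v_i\|_B^2$ is at most $1$. So the selected neuron has $2\langle w_k,v_i\rangle_B\le1$. Symmetrization and the sub-Gaussian maximal inequality give
$$\mathbb E_k\max_i\big(\langle w_k,v_i\rangle-\langle w_k,v_i\rangle_B\big)\le4\|w_k\|\sqrt{2\log N/b}.$$
Thus $E_k=\mathbb E\|w_k\|^2$ satisfies $E_{k+1}\le E_k+5+C\sqrt{E_k\log N/b}$. Summing and solving for $\max_{k\le n}E_k$ gives $E_n\le C(n+n^2\log N/b)$.

**Part (b), for $\ell=b$.** The data consist of two disjoint sets $X,X'$ of $500\ell$ points each, which we call *active*. Identify a binary neuron with the set on which it equals $+1$. Threshold neurons realize all such sets when the inputs are standard basis vectors.

The *decoys* are all sets of at most $\ell$ active points. List the empty set twice if necessary, so that their number $Q$ is odd. The network consists of the decoys and $500Q$ copies each of $X$ and $X'$. Then $N=1001Q\le C^\ell$.

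By symmetry $y$ is constant on the active points, and $|y|\le0.001$ there. The decoys affinely span the whole space and every neuron has positive weight, so $y$ is interior to the convex hull.

Let $\nu_k(x)$ count the selected neurons containing $x$. At an active point, the squared error is minimized by the output
$$s_k(x)=\operatorname{sign}\big((k+1)y+k-2\nu_k(x)\big).$$
This is nonzero because $N$ is odd and $(y+1)/2\in\frac1N\mathbb Z$. Some decoy agrees with $s_k$ on all active points of the batch. Hence the selected neuron does too.

Match each $x\in X$ with a distinct $x'\in X'$, and let $V_k$ be the average of $|\nu_k(x)-\nu_k(x')|$ over these pairs. Let $\chi_k$ indicate that step $k+1$ selects a decoy. We claim that
$$\mathbb E_k[V_{k+1}-V_k-7\chi_k]\le-0.47. \tag{10}$$
We always have $V_{k+1}-V_k\le1$. Let $a$ be the fraction of active points at which $s_k$ agrees with the neuron $X$.

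*Case 1: $\frac18\le a\le\frac78$.* With probability $2a(1-a)\ge\frac7{32}$, the first two active draws rule out both $X$ and $X'$. So the left side of (10) is at most $1-\frac{49}{32}<-0.47$.

*Case 2: $a>\frac78$.* At least three quarters of the pairs have $s_k(x)=1$ and $s_k(x')=-1$, which forces $\nu_k(x)<\nu_k(x')$. Selecting $X$ therefore lowers $V_k$ by at least $\frac12$. Selecting a decoy makes the bracket in (10) at most $-6$. The neuron $X'$ is selected with probability at most $(1-a)^2<\frac1{64}$. So the left side is at most $-\frac12\cdot\frac{63}{64}+\frac1{64}<-0.47$.

The case $a<\frac18$ is symmetric, and (10) follows.

Since $V_0=0\le V_n$, the expected number of decoys in $S_n$ is at least $n/16$. On the active points, $X$ and $X'$ have mean output $0$, and each decoy has mean output at most $-0.998$. So the mean of $f_{S_n}-y$ there has expectation at most $-0.06$. Jensen's inequality gives $\mathbb E\mathcal L[f_{S_n}]\ge0.0018$.

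**Part (b), for $\ell<b$.** We may assume that $\ell$ is at least a large absolute constant $\ell_0$, since otherwise we can replace $\ell$ by $\min\{\ell_0,b\}$. Use the same construction, and add points at which every neuron equals $-1$, until the active points form a fraction $\theta\in[\ell/(4b),\ell/(2b)]$ of the data. The added points do not affect the minimizers in (1).

With probability at least $0.99$, the batch has between $2$ and $\ell$ active draws, and (10) holds conditionally on each such number. Unconditionally, (10) thus holds with $-0.45$ in place of $-0.47$. This still gives at least $n/16$ decoys in expectation, so $\mathbb E\mathcal L[f_{S_n}]\ge0.0018\,\theta$. $\square$

### A.5 Proof of Theorem 5

**Upper bound.** Put $\Lambda=\log(2mn)$ and $\Delta=v_i-v_{i'}$, so that $|\Delta|\le2$ and $\mathbb E[\Delta\otimes\Delta]=2\Sigma$. The selected vector has conditional mean
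$$-\tfrac12\mathbb E_k\big([\eta\langle w_k,\Delta\rangle_B]\,\Delta\big)=-\eta\Sigma w_k+g_k,$$
where $\|g_k\|\le4n\,\mathbb P_k(\text{clipping occurs})$.

Let $\xi_{k+1}$ be the selected vector minus this mean. Then $\|\xi_{k+1}\|\le2$. Its conditional covariance is at most $2\Sigma$, since each neuron is selected with probability at most $2/N$. Define $\tilde w_0=0$ and
$$\tilde w_{k+1}=(I-\eta\Sigma)\tilde w_k+\xi_{k+1}.$$
As $0\preceq I-\eta\Sigma\preceq I$, we have $\|w_k-\tilde w_k\|\le\sum_{j<k}\|g_j\|$.

Every eigenvalue $\lambda$ of $\Sigma$ satisfies $\sum_{j\ge0}\lambda(1-\eta\lambda)^{2j}\le1/\eta$. Hence $\mathbb E\|\tilde w_n\|^2\le2r/\eta$. For the same reason, for a fixed unit vector $u$, the quantity $\langle u,\tilde w_k\rangle$ is a sum of martingale differences bounded by $2$, with total conditional variance at most $2/\eta$. Freedman's (1975) inequality gives
$$\mathbb P\big(|\langle u,\tilde w_k\rangle|>z\big)\le2\exp\Big(-\frac{z^2}{4/\eta+4z/3}\Big).$$

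Take $z=C\sqrt{\Lambda/\eta}$. Apply this bound in the direction of $\Delta$, which is independent of $\tilde w_k$, and to the $m$ unit vectors $\sqrt m\,\mathbf 1_x$. It yields $|\langle\tilde w_k,\Delta\rangle|\le2z$ and $\|\tilde w_k\|_\infty\le z\sqrt m$. Hoeffding's inequality for the batch then gives
$$|\langle\tilde w_k,\Delta\rangle_B|\le C\Lambda\sqrt{\frac m{b\eta}}\le\frac1\eta-2, \tag{11}$$
with total failure probability at most $(2mn)^{-6}$. The last inequality holds when $C_0$ is large.

Let $\pi_k$ be the probability that (11) fails, conditional on the first $k$ steps. By Markov's inequality, $\sum_{k<n}\pi_k\le1/(4n\sqrt m)$ outside an event of probability at most $n^{-2}$.

Outside that event, we show by induction that $\|w_k-\tilde w_k\|\le1/\sqrt m$ for all $k\le n$. If this holds up to time $k$, then $\|w_j-\tilde w_j\|_\infty\le1$ for $j\le k$. Clipping at time $j$ therefore requires (11) to fail, so $\|g_j\|\le4n\pi_j$. Summing over $j\le k$ gives the claim at time $k+1$.

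Since always $\|w_n\|\le2n$, we conclude that $\mathbb E\|w_n\|^2\le4r/\eta+6$. Dividing by $2n^2$ gives the bound.

**Lower bound.** Take all $2^m$ sign vectors as neurons, so that $y=0$. The outputs of the selected neuron outside the batch are independent of the decision and have mean zero. For each candidate $v$, the sum of $w_k(x)v(x)$ over the distinct batch points has conditional second moment at most $b\|w_k\|^2$. Hence
$$\mathbb E_k\langle w_k,v_{i_{k+1}}\rangle\ge-\zeta\|w_k\|,\qquad\zeta=\sqrt{2b}/m\le\tfrac12 .$$
So $E_k=\mathbb E\|w_k\|^2$ satisfies $E_{k+1}\ge F(E_k)$, where $F(E)=E+1-2\zeta\sqrt E$.

Let $E^*=1/(16\zeta^2)=m^2/(32b)$. For $E\le E^*$ we have $F(E)\ge E+\frac12$. On $[E^*,\infty)$ the function $F$ is increasing, because $E^*\ge\zeta^2$. By induction, $E_n\ge\min\{n/2,E^*\}$. Dividing by $2n^2$ completes the proof. $\square$
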